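# On the number of representative agents in rank-linear risk-sharing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well the sup-convolution of arbitrarily many concave rank-linear utilities can be approximated by the sup-convolution of only $n$ such utilities. Marginal utilities and risks take values in $[0,1]$, and the error is uniform in the risk. On a nonatomic probability space, the worst-case error lies between $n^{-1/2}e^{-C\sqrt{\log n}}$ and $Cn^{-1/2}$. Thus $\varepsilon^{-2+o(1)}$ representative agents are necessary and sufficient for accuracy $\varepsilon$. The lower bound already holds for rank-dependent agents with a common utility of wealth and almost identical smooth probability weightings. With a fixed number $d\ge2$ of equiprobable states, the worst-case error is instead $n^{-d/(d-1)}$, up to logarithmic factors and constants depending on $d$.

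**Keywords:** risk-sharing, sup-convolution, representative agent, rank-dependent utility, lower bounds, discrepancy.

## 1 Introduction

It has been known since Borch [4] and Wilson [20] that expected utility maximizers with common beliefs, who share a risk efficiently with fixed weights, act as a single expected utility maximizer. Representative agents also exist for concave dual utilities [13] and for rank-dependent utilities with a common probability weighting [8], [21]. Jin, Xia and Zhou [12] point out that this approach breaks down when the weightings differ.

Carlier and Lachapelle [7, Proposition 2.7] proved that a much larger class is stable by sup-convolution: the strictly concave, monotone, law invariant utilities with the Fatou property. Their optimality conditions and their algorithm, however, concern agents who are *rank-linear*, and they identify the number of agents as the main source of difficulty. One would therefore like to have stability inside the rank-linear class. Failing that, one would like to replace a large group by a few rank-linear agents, chosen once for all aggregate risks.

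We determine how far this is possible. Normalize marginal utilities and risks to lie in $[0,1]$. Let $e_n$ be the worst-case uniform error made when the aggregate utility of any number of concave rank-linear agents is replaced by that of the best $n$ such agents. Let $e_n(d)$ be the same quantity for risks on $d\ge 2$ equiprobable states. We prove that

$$e_n=n^{-1/2+o(1)}\qquad\text{and}\qquad e_n(d)=n^{-d/(d-1)+o(1)}\quad\text{for fixed }d .$$

No fixed number of agents gives an exact representation, even with two states. On the other hand, $O(\varepsilon^{-2})$ agents always give accuracy $\varepsilon$, whatever the size of the group. The exponent $2$ cannot be lowered, although for every fixed $d$ the correct exponent is smaller than $1$.

We know of no earlier bounds for this problem. The closest work in spirit is that of Sandomirskiy and Ushchev [18]. They aggregate homothetic consumers in a dual space, relate linear consumers to random utility models, and show that $O(1/\varepsilon)$ linear consumers approximate expenditure shares for two substitute goods. Our dual functional is likewise a social surplus function in the sense of McFadden [17]. Sparse approximations of choice models are studied in [11], [9], with sizes that grow with the number of alternatives. Abstractions of Fisher markets are studied in [14].

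Our main lower bound ends with an orthogonality argument of the kind used by Alon [1] for small sample spaces and by Dick [10] for the inverse of the star discrepancy. Those results count points, and do not apply directly here. A rank-linear agent corresponds to a whole monotone curve carrying an arbitrary mass, and we only compare utilities of bounded risks. The upper bounds adapt two known methods: sampling by sensitivity [15], and halving by balanced colorings of nearby pairs [2], [16].

Section 2 states the results and turns economies into measures. Section 3 proves the lower bounds, first for a fixed number of states and then in general. Section 4 constructs the representative agents.

## 2 Reformulation of the aggregation problem

Throughout, $(\Omega,\mathcal F,\mathbb P)$ is nonatomic, a *risk* is an element $X$ of $L^\infty_+$, and $F_X^{-1}$ is its quantile function. Let $\mathcal R$ be the class of utilities

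$$V(X)=\int_0^1L(t,F_X^{-1}(t))\,dt,\qquad L(t,x)=\int_0^x\ell(t,c)\,dc,$$

where $\ell:[0,1]\times\mathbb R_+\to[0,1]$ is Borel and nonincreasing in each variable. Up to additive constants, $\mathcal R$ contains the product and logarithmic utilities of [7, Section 4.2].

Let $\mathcal G$ be the set of convex, nondecreasing, $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. We call $V$ *rank-dependent* if $L(t,x)=g'(1-t)u(x)$, where the *weighting* $g$ is in $\mathcal G$ and $u$ is concave, nondecreasing and $1$-Lipschitz with $u(0)=0$. We do not impose $g(1)=1$, since a constant factor can be moved from $g$ to $u$.

The aggregate utility of $V_1,\dots,V_n\in\mathcal R$ is their sup-convolution

$$W(X)=\sup\Big\{\sum_{i=1}^nV_i(X_i)\ :\ X_i\in L^\infty_+,\ \sum_{i=1}^nX_i=X\Big\}.\tag{2.1}$$

Denote by $\mathcal R_n$ the set of these functionals. Since $0\in\mathcal R$, we have $\mathcal R_n\subset\mathcal R_{n+1}$. Let $B=\{X:0\le X\le1\}$. Let $B_d$ consist of those $X\in B$ that are measurable with respect to some partition into $d$ events of probability $1/d$. Set

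$$e_n=\sup_{N\geq 1}\ \sup_{W\in\mathcal R_N}\ \inf_{W'\in\mathcal R_n}\ \sup_{X\in B}|W(X)-W'(X)|,$$

and define $e_n(d)$ in the same way with $B_d$ in place of $B$.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for all $n\ge2$,*

$$n^{-1/2}e^{-C\sqrt{\log n}}\le e_n\le Cn^{-1/2}.$$

*In the lower bound, the original agents can be taken rank-dependent with a common $u$. In the upper bound, the representative agents can be taken rank-dependent.*

**Theorem 2.2.** *For every $d\ge2$ there is a constant $C_d$ such that, for all $n\ge2$,*

$$\frac{n^{-d/(d-1)}}{48\cdot4^d\,d^3}\le e_n(d)\le C_d\,n^{-d/(d-1)}(\log n)^{2d+2}.$$

The error has a direct meaning for risk-sharing. Suppose that $|W-W'|\le\varepsilon$ on $B$ and that a further agent, with any utility, shares a risk $X_0\in B$ with the group. A share that is optimal against $W'$ then loses at most $2\varepsilon$ of total welfare against $W$.

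### 2.1 Preliminaries

We use two known facts.

- If $L$ is $C^2$ with $\partial_xL\ge0$, $\partial_{xx}L\le0$ and $\partial_{tx}L\le0$, then $V$ is concave and monotone ([6], see also [7, Section 2.4]).
- For strictly concave, monotone, law invariant utilities with the Fatou property, the supremum (2.1) is attained at a *comonotone* allocation, that is, $X_i=x_i(X)$ with each $x_i$ nondecreasing [7, Theorem 2.8].

**Lemma 2.3.** *Every $W\in\mathcal R_n$ is concave, and the supremum (2.1) can be restricted to comonotone allocations. Moreover,*

$$0\le W(X')-W(X)\le\mathbb E(X'-X)\qquad\text{whenever }0\le X\le X'.\tag{2.2}$$

*Proof.* Extend $\ell$ to $\mathbb R^2$ by composing it with the projection onto $[0,1]\times\mathbb R_+$. With a mollifier $\varphi_\varepsilon$, put $\ell^\varepsilon=(1-\varepsilon)\,\ell*\varphi_\varepsilon+\varepsilon e^{-c}$. The associated $V^\varepsilon\in\mathcal R$ is strictly concave and satisfies the hypotheses of both facts. On $\{0\le X\le M\}$,

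$$|V^\varepsilon-V|\le\|\ell^\varepsilon-\ell\|_{L^1([0,1]\times[0,M])}\longrightarrow0 .$$

The first two claims follow by passing to the limit.

Each $V_i$ satisfies (2.2) because $0\le\ell_i\le1$. To obtain (2.2) for $W$, add $X'-X$ to one share of $X$ for the left inequality. For the right one, multiply all the shares of $X'$ by $X/X'$, with $0/0=1$. □

The same approximation shows that $e_n$ and $e_n(d)$ do not change if all agents are required to be smooth and strictly concave.

### 2.2 Economies as measures

Replacing $\ell_i(t,c)$ by $0$ for $c\ge1$ does not change $W$ on $B$. It is therefore enough to consider finite families in $\mathcal R$ whose $\ell_i$ vanish for large $c$. We call such a family an *economy*.

Fix $d\ge2$. For $g\in\mathbb R^d$ write $g_0=0$ and $Dg_k=g_k-g_{k-1}$. Vectors are ordered coordinatewise, and $\mathbf 1=(1,\dots,1)$. The restrictions of the elements of $\mathcal G$ to $\{1/d,\dots,1\}$ form the set

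$$G_d=\{g\in\mathbb R^d:\ 0\le Dg_1\le\dots\le Dg_d\le1/d\}\subset[0,1]^d .$$

The *curve* of an agent is the map $\gamma:\mathbb R_+\to G_d$ given by

$$\gamma_k(c)=\int_{1-k/d}^1\ell(t,c)\,dt .$$

Both $D\gamma(c)$ and $\gamma(c)$ are nonincreasing in $c$. In particular, *any two points on the curve of one agent are comparable*. The *measure* of an economy with curves $\gamma^i$ is the finite measure on $G_d$ defined by

$$\mu(A)=\sum_i\mathrm{Leb}\{c\ge0:\ \gamma^i(c)\in A\setminus\{0\}\}.$$

Mass at $0$ will play no role. We need two examples.

- **(E1)** The measure $\beta\delta_g$ comes from one rank-dependent agent. Take $u(x)=\min(x,\beta)$, and as weighting the piecewise affine interpolation of $g$.
- **(E2)** If $Dg^1\ge Dg^2\ge\dots\ge Dg^J$, then $\sum_j\beta_j\delta_{g^j}$ comes from one agent in $\mathcal R$. Take $\ell(t,c)=d\,Dg^j_k$ when $(k-1)/d<1-t\le k/d$ and $\sum_{i<j}\beta_i\le c<\sum_{i\le j}\beta_i$, and $\ell=0$ elsewhere.

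For $y,z\in\mathbb R^d_+$ and any finite measure $\mu$ on $G_d$, put

$$f_y(g)=\max_{0\le k\le d}(g_k-y_k),\qquad\Phi_\mu(y)=\int f_y\,d\mu,\qquad W_\mu(z)=\inf_{y\ge0}\{y\cdot z+\Phi_\mu(y)\}.$$

Note that $0\le f_y\le1$ and that $f_{y+t\mathbf 1}=(f_y-t)_+$ for $t\ge0$.

Given events $A_1\subset\dots\subset A_d$ with $\mathbb P(A_k)=k/d$, let $X_z=\sum_kz_k1_{A_k}$. The elements of $B_d$ are exactly the risks of this form with $z$ in the simplex

$$\Delta=\Big\{z\in\mathbb R_+^d:\ |z|:=\sum_kz_k\le1\Big\}.$$

**Proposition 2.4.** *If an economy has aggregate utility $W$ and measure $\mu$, then for all $y,z\in\mathbb R^d_+$,*

$$\Phi_\mu(y)=\max_{z'\ge0}\{W(X_{z'})-y\cdot z'\}\qquad\text{and}\qquad W(X_z)=W_\mu(z).$$

*Proof.* Consider first one agent. The function $k(c)=d\,\mathbb P(X_z>c)$ is nonincreasing and takes each value $k\in\{1,\dots,d\}$ on a set of length $z_k$. Up to null sets, every nonincreasing function $\mathbb R_+\to\{0,\dots,d\}$ with bounded support arises in this way. By Fubini's theorem,

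$$V(X_z)-y\cdot z=\int_0^\infty\big(\gamma_{k(c)}(c)-y_{k(c)}\big)\,dc\le\int_0^\infty f_y(\gamma(c))\,dc .$$

For $c<c'$, the difference $\gamma_k(c)-\gamma_k(c')$ is nondecreasing in $k$. Hence the smallest maximizer of $k\mapsto\gamma_k(c)-y_k$ is nonincreasing in $c$. It vanishes for large $c$, so equality holds for some $z$.

For several agents, the comonotone allocations of $X_z$ are the families $(X_{z^i})_i$ with $z^i\ge0$ and $\sum_iz^i=z$. By Lemma 2.3, the first identity follows by summing over the agents.

Finally, $z\mapsto W(X_z)$ is concave, nondecreasing and Lipschitz on $\mathbb R_+^d$. It therefore has a nonnegative supergradient at every point (at the boundary, take a limit of supergradients at interior points). The second identity then follows from the first. □

### 2.3 Two reductions

**Lemma 2.5.** *Let $\mu$ be a finite measure on $G_d$.*

1. *The infimum defining $W_\mu(z)$ can be restricted to $y\in G_d$.*
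2. *There is a measure $\mu'\le\mu$ of mass at most $d$ such that $W_{\mu'}=W_\mu$ on $\Delta$.*

*Proof.* Given $y\ge0$, put $\tilde y_k=\sup_{g\in G_d}(g_k-f_y(g))$ for $0\le k\le d$. Then $\tilde y_0=0$, and $\tilde y$ is a supremum of convex nondecreasing sequences with increments at most $1/d$. So $\tilde y\in G_d$. Moreover $\tilde y\le y$ and $f_{\tilde y}\le f_y$, which proves the first claim.

For the second, we may assume that $\mu$ has mass greater than $1$. For each $k$, choose $\theta_k\ge0$ and $\varphi_k:G_d\to[0,1]$ with $\int\varphi_k\,d\mu=1$, such that $\varphi_k=1$ on $\{g_k>\theta_k\}$ and $\varphi_k=0$ on $\{g_k<\theta_k\}$. Let $\mu'=(\max_k\varphi_k)\mu$.

Suppose that $t=\max_k(\theta_k-y_k)>0$. For both measures, $f_y\ge t$ on a set of mass at least $1$, so that $\Phi(y+t\mathbf 1)\le\Phi(y)-t$. For $z\in\Delta$, both infima can thus be restricted to $y\ge\theta$. For such $y$, we have $\max_k\varphi_k=1$ on $\{f_y>0\}$, and hence $\Phi_\mu(y)=\Phi_{\mu'}(y)$. □

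## 3 Lower bounds

### 3.1 From utilities to measures

Our examples are perturbations of the weighting $b(s)=(s+s^2)/4$. We also write $b$ for the vector $(b(k/d))_k$. Its increments lie in $[1/(4d),3/(4d)]$, its second differences equal $1/(2d^2)$, and $b_d=1/2$. Fix

$$0<\rho\le\frac1{4d^2}.$$

Then $b\ge2\rho\mathbf 1$, and $b+\rho h\in G_d$ for all $h\in[0,1]^d$. In this section, points $g\in G_d$ are described by the coordinates $h=(g-b)/\rho$. This change of variables preserves the order.

A *test function of weight $w$* is a finite sum

$$T(h)=\sum_j\alpha_j1_{\{h\le v^j\}},\qquad v^j\in[-1,\infty]^d,\quad\sum_j\alpha_j=0,\quad\sum_j|\alpha_j|\le w .$$

For $\lambda>0$, set $T^\lambda(h)=\lambda^{-1}\int_0^\lambda T(h-t\mathbf 1)\,dt$.

**Lemma 3.1.** *Let two economies have aggregate utilities $W,W'$ and measures $\mu,\nu$. Assume that $\mu$ has mass at most $1/2$ and that $\eta:=\sup_{B_d}|W-W'|<\rho/4$. Then, for every test function $T$ of weight $w$,*

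$$\Big|\int T^\lambda\,d(\nu-\mu)\Big|\le\frac{2w\eta}{\rho\lambda}.$$

*Proof.* Let $y\ge\rho\mathbf 1$. For all $z\ge0$,

$$W_\mu(z)-y\cdot z\le\Phi_\mu(y-\rho\mathbf 1)-\rho|z|\le\Phi_\mu(y)+\rho\big(\tfrac12-|z|\big).$$

By Proposition 2.4, the left side attains its maximum $\Phi_\mu(y)$ at some $z^*$, and so $|z^*|\le1/2$.

The concave function $W_\nu(z)-y\cdot z$ is at least $\Phi_\mu(y)-\eta$ at $z^*$. On $\{|z|=1\}$ it is at most $\Phi_\mu(y)-\rho/2+\eta$, which is smaller. Its maximum $\Phi_\nu(y)$ is therefore also attained in $\Delta$. It follows that

$$|\Phi_\nu(y)-\Phi_\mu(y)|\le\eta\qquad\text{for all }y\ge\rho\mathbf 1.\tag{3.1}$$

Now let $v\ge-\mathbf 1$. Infinite coordinates of $v$ may be replaced by $1/\rho$. Then $y=b+\rho v\ge\rho\mathbf 1$, and

$$f_y(g)-f_{y+\rho\lambda\mathbf 1}(g)=\rho\int_0^\lambda\big(1-1_{\{h-t\mathbf 1\le v\}}\big)\,dt .$$

Take $v=v^j$, multiply by $\alpha_j$ and sum over $j$. The constant terms cancel, and (3.1) gives the result. □

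### 3.2 The case of a fixed number of states

**Proposition 3.2.** *Let $d,m\ge2$ and $N=m^{d-1}$. There are $N$ rank-dependent agents whose aggregate utility $W$ satisfies*

$$\sup_{B_d}|W-W'|\ge\frac1{48\cdot2^d\,d^3\,m^d}\qquad\text{for all }W'\in\mathcal R_{N-1}.$$

*Proof.* Take $\rho=1/(4d^2)$ and $\lambda=1/(3dm)$. Consider the $N$ integer vectors $a$ with $0\le a_1,\dots,a_{d-1}\le m-1$ and $\sum_{k=1}^da_k=(d-1)(m-1)$. The points $h^a=3\lambda a$ lie in $[0,1]^d$. Let $\mu$ give mass $1/(2N)$ to each of them. By (E1), $\mu$ is the measure of $N$ rank-dependent agents.

The function $T_a=\prod_k1_{\{h^a_k-\lambda<h_k\le h_k^a\}}$ is a test function of weight $2^d$. The nonnegative function $T_a^\lambda$ equals $1$ at $h^a$ and vanishes outside the cube $Q_a=\{\|h-h^a\|_\infty\le\lambda\}$.

If $a\ne a'$, then $a-a'$ has a positive and a negative coordinate, so no point of $Q_a$ is comparable with a point of $Q_{a'}$. The curve of an agent thus meets at most one cube. Consequently, the measure $\nu$ of an economy of $N-1$ agents vanishes on some $Q_a$. By Lemma 3.1, either $\eta\ge\rho/4$ or

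$$\frac1{2N}\le\frac{2^{d+1}\eta}{\rho\lambda}.$$

Both alternatives imply the stated bound. □

The lower bound of Theorem 2.2 follows by taking $m=\lfloor n^{1/(d-1)}\rfloor+1\le2n^{1/(d-1)}$. The case $d=2$, $m=n+1$ shows that every inclusion $\mathcal R_n\subset\mathcal R_{n+1}$ is strict.

### 3.3 The general case

The previous proof detects one missing agent, who has mass of order $1/N$. To reach the order $N^{-1/2}$ we must detect all the missing agents together, using test functions whose weight remains $N^{o(1)}$.

Let $r\ge1$, $q\ge2$, $d=rq+1$ and $N=q^r$. Split $\{1,\dots,d-1\}$ into blocks $I_1,\dots,I_r$ of size $q$. The agents are indexed by $a\in I_1\times\dots\times I_r$, and $h^a\in\{0,1\}^d$ denotes the indicator vector of $\{a_1,\dots,a_r\}$. Agent $a$ is rank-dependent, with

$$u(x)=\int_0^x(1-2Nc)_+\,dc$$

and any weighting $g^a\in\mathcal G$ such that $g^a(k/d)=b_k+\rho h_k^a$ for all $k$. Let $W$ be the aggregate utility of these $N$ agents.

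**Proposition 3.3.** *For every $n<N$ and every $W'\in\mathcal R_n$,*

$$\sup_{B_d}|W-W'|\ge\frac{\rho^2}{100\,(2^r+6d)}\cdot\frac{\sqrt{N-n}}{N}.$$

*Proof.* Let $\mu,\nu$ be the measures of the two economies, and let $\eta$ be the left side. We may assume $\eta<\rho/4$. Put $\lambda=1/5$ and $\kappa=20\eta/\rho$.

**Step 1: localization.** The curve of agent $a$ is $\tau(b+\rho h^a)$, $0\le\tau\le1$, and carries the measure $d\tau/(2N)$. So $\mu$ has mass $1/2$. Along this curve, $h=h^a-(1-\tau)(b+\rho h^a)/\rho$, whence

$$h_d=-\frac{1-\tau}{2\rho},\qquad h^a_k+h_d\le h_k\le h_k^a .$$

Let $\chi(h)=1_{\{-2/5<h_d\le0\}}$. Then $\chi^\lambda=1$ if $-1/5<h_d\le0$, and $\chi^\lambda=0$ if $h_d\le-2/5$. Set $\mu'=\chi^\lambda\mu$ and $\nu'=\chi^\lambda\nu$. Every agent contributes the same mass $M$ to $\mu'$, and

$$M\ge\frac{\rho}{5N}.\tag{3.2}$$

On the part of the curve of agent $a$ where $\chi^\lambda>0$, we have

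$$h_k>3/5\ \text{ for }k\in\{a_1,\dots,a_r\},\qquad h_k\le0\ \text{ for all other }k.\tag{3.3}$$

Let $S$ be a linear combination of functions $1_{\{h\le v\}}$ with $v\ge0$ and $v_d=\infty$, whose coefficients have absolute sum at most $w$. Then $\chi S$ is a test function of weight $2w$, and Lemma 3.1 gives

$$\Big|\int(\chi S)^\lambda\,d(\nu-\mu)\Big|\le w\kappa .\tag{3.4}$$

We shall use that $(\chi S)^\lambda(h)=\chi^\lambda(h)S(h)$ whenever $S(h-t\mathbf 1)$ does not depend on $t\in[0,\lambda]$.

**Step 2: irregular points have small mass.** Call an index $k<d$ *high* at $h$ if $h_k>2/5$, and *low* if $h_k\le1/5$. Call $h$ *regular* if every $k<d$ is high or low, and no block contains two high indices.

Take first $S=1_{\{0<h_k\le2/5\}}$, with $w=2$. By (3.3), $\int(\chi S)^\lambda d\mu=0$. If $k$ is neither high nor low at $h$, then $S(h-t\mathbf 1)=1$ for all $t\in[0,\lambda]$. By (3.4), such points have $\nu'$-mass at most $2\kappa$.

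Next, for $H\subset\{1,\dots,d-1\}$, let $\Lambda_H$ be the indicator of $\{h_k\le1/5\text{ for all }k\in H\}$. For all $t\in[0,\lambda]$, the value $\Lambda_H(h-t\mathbf 1)$ is $1$ if all indices in $H$ are low at $h$, and $0$ if one of them is high. Given signs $\xi\in\{-1,1\}^{d-1}$, write $I_j^\pm=\{k\in I_j:\xi_k=\pm1\}$, and take

$$S=(1-\Lambda_{I_j^+})(1-\Lambda_{I_j^-}),\qquad w=4 .$$

Again $\int(\chi S)^\lambda d\mu=0$. So the points at which both $I_j^+$ and $I_j^-$ contain a high index have $\nu'$-mass at most $4\kappa$. Uniformly random signs separate two given indices with probability $1/2$. Averaging over $\xi$, the points with two high indices in $I_j$ have $\nu'$-mass at most $8\kappa$. Altogether,

$$\nu'\{h\text{ is not regular}\}\le\big(2(d-1)+8r\big)\kappa\le6d\kappa .\tag{3.5}$$

**Step 3: orthogonality.** Let $P_a$ be the set of regular points whose high indices are exactly $a_1,\dots,a_r$, and let $M_a=\nu'(P_a)$. Take

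$$S=\prod_{j=1}^r\big(\Lambda_{I_j^-}-\Lambda_{I_j^+}\big),\qquad w=2^r .$$

Then $|S|\le1$. If $h$ is regular and $t\in[0,\lambda]$, the value $S(h-t\mathbf 1)$ is $\xi^a:=\prod_j\xi_{a_j}$ when $h\in P_a$, and $0$ when some block has no high index. By (3.3), (3.4) and (3.5),

$$\Big|\sum_a(M_a-M)\,\xi^a\Big|\le(2^r+6d)\kappa\qquad\text{for every }\xi .$$

The monomials $\xi^a$ are orthonormal for uniformly random signs. Squaring and averaging gives

$$\sum_a(M_a-M)^2\le(2^r+6d)^2\kappa^2 .$$

If $a\ne a'$, no point of $P_a$ is comparable with a point of $P_{a'}$. Each of the $n$ curves carrying $\nu$ therefore meets at most one set $P_a$, and $M_a=0$ for at least $N-n$ values of $a$. Hence $M\sqrt{N-n}\le(2^r+6d)\kappa$. We conclude with (3.2) and $\eta=\rho\kappa/20$. □

*Proof of the lower bound in Theorem 2.1.* Fix an integer $p\ge2$. Let $r$ be the smallest positive integer with $2^{r^2}\ge2n$, and take $q=2^r$ and $\rho=d^{-p-1}/4$. Then

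$$2n\le N\le4^rn,\qquad d\le4^r,\qquad r=O(\sqrt{\log n}).$$

In particular, $\sqrt{N-n}/N\ge(2N)^{-1/2}\ge2^{-r-1}n^{-1/2}$. Proposition 3.3 gives, for all $W'\in\mathcal R_n$,

$$\sup_{B}|W-W'|\ge n^{-1/2}e^{-C_p\sqrt{\log n}},$$

where $C_p$ depends only on $p$. The choice $p=2$ proves the claim. □

**Remark 3.4.** The example does not rely on irregular or very different preferences. Choose $\psi\in C_c^\infty((-1/2,1/2))$ with $\psi(0)=1$, and take

$$g^a(s)=b(s)+\rho\sum_{j=1}^r\psi(ds-a_j).$$

Then $\|g^a-b\|_{C^p}=O(1/d)$, so $g^a\in\mathcal G$ for large $n$. For any fixed $p$, the lower bound thus holds with weightings that all tend to $b$ in $C^p$. The dependence of $u$ on $N$ is only a choice of units, since $u(x)=u_1(Nx)/N$ with $u_1'(x)=(1-2x)_+$. When risk and welfare are measured per head, every agent has the same fixed quadratic utility $u_1$, constant beyond satiation.

## 4 Construction of representative agents

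### 4.1 The general case

We use two standard estimates.

- For $0<\alpha\le1$, the set $\mathcal G$ can be covered by $\exp(C\alpha^{-1/2})$ balls of radius $\alpha$ for the uniform norm [5]. The same then holds for $G_d$, with $C$ independent of $d$.
- Let $P_n$ be the empirical measure of $n$ independent samples from $P$. If $|\zeta_j|\le A$ and $\int\zeta_j^2\,dP\le\sigma^2$ for $j=1,\dots,J$, Bernstein's inequality gives [19, Section 2.2]

$$\mathbb E\max_j\Big|\int\zeta_j\,d(P_n-P)\Big|\le C\Big(\sigma\sqrt{\frac{\log 2J}{n}}+\frac{A\log 2J}{n}\Big).\tag{4.1}$$

Let $\mu\ne0$ be a measure on $G_d$ of mass at most $d$, and let $\delta=1/d$. Define

$$\theta_k=\min\{v\ge0:\ \mu\{g_k>v\}\le2\},\qquad\pi=f_\theta+\delta,\qquad\Pi=\int\pi\,d\mu .$$

Draw $g^1,\dots,g^n$ independently with law $P=\pi\mu/\Pi$. Let $\nu$ be the sum of the point masses $\Pi/(n\pi(g^j))$ placed at the $g^j$. Then $\mathbb E\,\Phi_\nu=\Phi_\mu$. We only need to compare $\Phi_\nu$ and $\Phi_\mu$ on the set

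$$Y=\Big\{y\in G_d+[0,2]\mathbf 1\ :\ \int\min(f_y,\delta)\,d\mu\le2\delta\Big\}.$$

**Lemma 4.1.** *There is an absolute constant $C_1\ge1$ such that*

$$\mathbb E\sup_{y\in Y}|\Phi_\nu(y)-\Phi_\mu(y)|\le C_1\Big(\frac1{\sqrt n}+\frac dn\Big).$$

*Proof.* We first show that $\Pi\le3$. We have

$$f_\theta(g)\le\mathrm{Leb}\{v\in[0,1]:\ \theta_k\le v<g_k\text{ for some }k\ge1\}.$$

For given $v$, let $k(v)$ be the largest $k$ with $\theta_k\le v$. Since $g_k$ is nondecreasing in $k$, the condition in braces implies $g_{k(v)}>\theta_{k(v)}$. This holds on a set of $\mu$-mass at most $2$. Hence $\int f_\theta\,d\mu\le2$ and $\Pi\le2+d\delta=3$.

If $y\in Y$, then $\mu\{g_k>y_k+\delta\}\le\mu\{f_y>\delta\}\le2$. Thus $\theta\le y+\delta\mathbf 1$, and $0\le f_y\le\pi$.

Let $y,y'\in Y$ with $\|y-y'\|_\infty\le\alpha$, and put $\zeta=\Pi(f_y-f_{y'})/\pi$. Then

$$\frac{|f_y-f_{y'}|}{\pi}\le\min(1,\alpha/\delta)$$

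and

$$\int|f_y-f_{y'}|\,d\mu\le\int\big(\min(f_y,\alpha)+\min(f_{y'},\alpha)\big)\,d\mu\le4\delta\max(1,\alpha/\delta).$$

It follows that

$$|\zeta|\le3\alpha d,\qquad\int\zeta^2\,dP\le12\alpha .\tag{4.2}$$

We conclude by chaining. Choose nets $Y_j\subset Y$ of radius $2\cdot4^{-j}$ with $\log\#Y_j\le C2^j$. We can take $Y_0=\{\mathbf 1\}$, and $f_{\mathbf 1}=0$. For $y\in Y$, let $y^j$ be a nearest point of $Y_j$. Then $f_y=\sum_{j\ge1}(f_{y^j}-f_{y^{j-1}})$ uniformly, with $\|y^j-y^{j-1}\|_\infty\le10\cdot4^{-j}$. At level $j$ there are at most $\#Y_j\,\#Y_{j-1}$ such differences. By (4.1) and (4.2), the expected supremum is at most

$$C\sum_{j\ge1}\Big(2^{-j}\sqrt{\frac{2^j}{n}}+4^{-j}d\,\frac{2^j}{n}\Big),$$

which gives the result. □

*Proof of the upper bound in Theorem 2.1.* Since $0\le W\le1$ on $B$, we may assume $\sqrt n\ge8C_1$. Take $d=\lfloor\sqrt n/(4C_1)\rfloor\ge2$. By Proposition 2.4 and Lemma 2.5, there is a measure $\mu$ of mass at most $d$ with $W(X_z)=W_\mu(z)$ on $\Delta$. By Lemma 4.1, there is a measure $\nu$ with at most $n$ atoms such that

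$$\sup_Y|\Phi_\nu-\Phi_\mu|\le\frac{2C_1}{\sqrt n}\le\frac\delta2 .\tag{4.3}$$

(If $\mu=0$, take $\nu=0$.) By (E1), $\nu$ is the measure of $n$ rank-dependent agents. Let $W'$ be their aggregate utility.

We claim that, for $z\in\Delta$, the infima defining $W_\mu(z)$ and $W_\nu(z)$ can both be restricted to $Y$. By Lemma 2.5, it suffices to find, for each $y^0\in G_d\setminus Y$, a point of $Y$ that does at least as well. The function

$$t\mapsto\int\min(f_{y^0+t\mathbf 1},\delta)\,d\mu$$

is continuous and nonincreasing. It exceeds $2\delta$ at $0$ and vanishes at $1$. Choose $t$ where it equals $2\delta$, and let $y=y^0+t\mathbf 1$. Both $y$ and $y+\delta\mathbf 1$ are in $Y$, so by (4.3),

$$\Phi_\mu(y)-\Phi_\mu(y+\delta\mathbf 1)=2\delta,\qquad\Phi_\nu(y)-\Phi_\nu(y+\delta\mathbf 1)\ge\delta .$$

By convexity along the direction $\mathbf 1$, we get $\Phi(y^0)-\Phi(y)\ge t\ge(y-y^0)\cdot z$ for both measures. This proves the claim. With (4.3), it yields $|W-W'|\le\delta/2$ on $B_d$.

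Finally, let $X\in B$. As the space is nonatomic, $X=F_X^{-1}(U)$ for some uniform $U$. Put $X^-=F_X^{-1}(\lfloor dU\rfloor/d)$, where $F_X^{-1}(0)=\operatorname{ess\,inf}X$. Then $X^-\in B_d$, $X^-\le X$ and $\mathbb E(X-X^-)\le\delta$. By (2.2),

$$|W(X)-W'(X)|\le\frac{3\delta}2\le\frac{12C_1}{\sqrt n}.$$

□

### 4.2 The case of a fixed number of states

In this paragraph, $C_d$ denotes constants depending only on $d$. We replace random sampling by the Beck–Fiala theorem [3]: for finitely many vectors $v^j$ in a finite-dimensional coordinate space, there are signs $\sigma_j$ with $\|\sum_j\sigma_jv^j\|_\infty\le2\max_j\|v^j\|_1$.

**Lemma 4.2.** *Let $K\ge2$ be an integer. Let $(g^j,\bar g^j)$ be finitely many pairs of points of $G_d\cap K^{-1}\mathbb Z^d$ with $\|g^j-\bar g^j\|_\infty\le\alpha$. There are signs $\sigma_j$ such that*

$$\Big|\sum_j\sigma_j\big(f_y(g^j)-f_y(\bar g^j)\big)\Big|\le C_d\,\alpha(\log K)^{2d}\qquad\text{for all }y\in K^{-1}\mathbb Z^d_+ .$$

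*Proof.* Extend $f_y$ to $[0,1]^d$ by the same formula. Consider the lattice edge from $x$ to $x+e_k/K$, where $e_k$ is the $k$-th basis vector. Give it the label

$$\big(K(x_k-x_l)\big)_{0\le l\le d,\ l\ne k}\in\{-K,\dots,K\}^d .$$

Along this edge, $f_y$ increases by $1/K$ if $x_k-x_l\ge y_k-y_l$ for all $l\neq k$, and is constant otherwise. So it increases exactly when the label lies in an orthant that depends only on $k$ and $y$.

Bisect $\{-K,\dots,K\}$ repeatedly, and call a product of $d$ of the resulting intervals a *box*. Each label belongs to at most $C_d(\log K)^d$ boxes. Each orthant of labels is a disjoint union of at most $C_d(\log K)^d$ boxes.

Join $\bar g^j$ to $g^j$ by a lattice path in $[0,1]^d$ with at most $d\alpha K$ edges. Define a vector $v^j$ with one coordinate for each direction $k$ and each box. This coordinate is $1/K$ times the number of edges of the path that have direction $k$ and a label in the box, counted with their orientation. Then $\|v^j\|_1\le C_d\,\alpha(\log K)^d$.

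For each $y$, the difference $f_y(g^j)-f_y(\bar g^j)$ is the sum of at most $C_d(\log K)^d$ coordinates of $v^j$, and the choice of these coordinates does not depend on $j$. The Beck–Fiala theorem gives the result. □

*Proof of the upper bound in Theorem 2.2.* As before, we may start from a measure $\mu$ of mass at most $d$. Fix an integer $m\ge2$ and put $K=dm^d$.

**Discretization.** Round the increments of each $g\in G_d$ down to multiples of $1/K$. The point stays in $G_d$ and moves by at most $m^{-d}$. Let $R$ be the smallest integer such that

$$\omega_0:=2^{-R}m^{1-d}\le m^{-d}(K+1)^{-d}.$$

Then $R\le C_d\log m$. Round the mass of each lattice point down to a multiple of $\omega_0$. We obtain a finite list of lattice points, with repetitions, each of mass $\omega_0$. These two roundings change $\Phi_\mu$ by at most $(d+1)m^{-d}$.

**Halving.** Call the vector $(\lfloor md\,Dg_k\rfloor)_k\in\{0,\dots,m\}^d$ the *cell* of $g$. Two points in the same cell are at distance at most $1/m$. For $i=0,\dots,R-1$, given a list of points of mass $\omega_i=2^i\omega_0$, proceed as follows.

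- Pair the points within each cell. Set aside the unpaired ones, at most one per cell, with their current mass.
- Apply Lemma 4.2 to the pairs. Keep $g^j$ if $\sigma_j=1$ and $\bar g^j$ otherwise, and double its mass.

Let $\nu$ consist of the final list together with all the points set aside. Round $i$ preserves the total mass. For lattice vectors $y$, it changes $\Phi(y)$ by at most $C_d\,\omega_im^{-1}(\log m)^{2d}$. We have $\sum_{i<R}\omega_i\le m^{1-d}$, and both $\Phi_\mu$ and $\Phi_\nu$ are $d$-Lipschitz for $\|\cdot\|_\infty$. Therefore

$$\sup_{z\ge0}|W_\nu-W_\mu|\le\sup_{y\ge0}|\Phi_\nu-\Phi_\mu|\le C_d\,m^{-d}(\log m)^{2d}.\tag{4.4}$$

**Counting agents.** The points of the final list have mass $m^{1-d}$, so there are at most $dm^{d-1}$ of them. We use one agent for each.

The cells split into at most $d(m+1)^{d-1}$ diagonals of direction $\mathbf 1$. Points in distinct cells of one diagonal have comparable vectors of increments. By (E2), the points set aside in one round and on one diagonal come from a single agent.

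Hence $\nu$ is the measure of at most $C_d\,m^{d-1}\log m$ agents. For large $n$, this number is at most $n$ for some $m$ of order $(n/\log n)^{1/(d-1)}$. Then (4.4) and $d/(d-1)\le2$ give the stated bound. The remaining values of $n$ are covered by enlarging $C_d$. □

**Remark 4.3.** Theorems 2.1 and 2.2 determine the exponents, but not the lower-order factors. We do not know the exact order of $\sqrt n\,e_n$, nor whether a logarithm is needed in Theorem 2.2.

## References

[1] N. Alon, Perturbed identity matrices have high rank: proof and applications, Combin. Probab. Comput. 18 (2009), 3–15.

[2] J. Beck, Balanced two-colorings of finite sets in the square I, Combinatorica 1 (1981), 327–335.

[3] J. Beck, T. Fiala, "Integer-making" theorems, Discrete Appl. Math. 3 (1981), 1–8.

[4] K. Borch, Equilibrium in a reinsurance market, Econometrica 30 (1962), 424–444.

[5] E.M. Bronshtein, ε-entropy of convex sets and functions, Siberian Math. J. 17 (1976), 393–398.

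[6] G. Carlier, R.-A. Dana, Two-persons efficient risk-sharing and equilibria for concave law-invariant utilities, Economic Theory 36 (2008), 189–223.

[7] G. Carlier, A. Lachapelle, A numerical approach for a class of risk-sharing problems, version of January 13, 2010.

[8] A. Chateauneuf, R.-A. Dana, J.-M. Tallon, Optimal risk-sharing rules and equilibria with Choquet-expected-utility, J. Math. Econom. 34 (2000), 191–214.

[9] F. Chierichetti, R. Kumar, A. Tomkins, Light RUMs, Proceedings of ICML, 2021.

[10] J. Dick, Optimal polynomial tractability exponents for the inverse star discrepancy, arXiv:2607.23571 (2026).

[11] V.F. Farias, S. Jagabathula, D. Shah, Sparse choice models, arXiv:1011.4339 (2010).

[12] H. Jin, J. Xia, X.Y. Zhou, Arrow–Debreu equilibria for rank-dependent utilities with heterogeneous probability weighting, Math. Finance 29 (2019), 898–927.

[13] E. Jouini, W. Schachermayer, N. Touzi, Optimal risk sharing for law invariant monetary utility functions, Math. Finance 18 (2008), 269–292.

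[14] C. Kroer, A. Peysakhovich, E. Sodomka, N.E. Stier-Moses, Computing large market equilibria using abstractions, arXiv:1901.06230 (2019).

[15] M. Langberg, L.J. Schulman, Universal ε-approximators for integrals, Proceedings of SODA, 2010.

[16] J. Matoušek, Improved upper bounds for approximation by zonotopes, Acta Math. 177 (1996), 55–73.

[17] D. McFadden, Econometric models of probabilistic choice, in Structural Analysis of Discrete Data with Econometric Applications, MIT Press, 1981.

[18] F. Sandomirskiy, P. Ushchev, The geometry of consumer preference aggregation, arXiv:2405.06108 (2024).

[19] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[20] R. Wilson, The theory of syndicates, Econometrica 36 (1968), 119–132.

[21] J. Xia, X.Y. Zhou, Arrow–Debreu equilibria for rank-dependent utilities, Math. Finance 26 (2016), 558–588.
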